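# A Two-Point Proof of the Width Bound for Bayesian Optimization with Adaptive Level-Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main guarantee for BALLET (Zhang et al., 2023a), which bounds the number of queries needed to narrow the confidence interval for the optimal value to length $\epsilon$. We give a short, self-contained proof that follows only two points. The point with the best global lower bound so far lies in the final region of interest, and this forces the point with the best final upper bound to lie in every earlier region. One determinant then gives the result, with the original constant and with failure probability $\delta$ in place of $2\delta$. The proof needs no confidence band over the search space and never refers to the optimum.

## 1 Introduction

Bayesian optimization uses a Gaussian process (GP) to decide where to evaluate an expensive unknown function. On a large search space, it helps to set aside the points that look suboptimal. BALLET (Zhang et al., 2023a) does so with two models. A global GP selects a region of interest (ROI), and a second GP is fitted inside it. The next query is the point of the region where the intersection of all confidence intervals computed so far is widest. Proposition 1 of that paper, its main result, says that the interval for the optimal value has length at most $\epsilon$, with probability at least $1-2\delta$, once $T\ge C_1\beta_T\widehat\gamma_T/\epsilon^2$.

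The original proof starts from confidence bounds that hold at all points, in all rounds and for both models. It deduces that the optimum is in the region and takes a second union bound. It then combines a width lemma, a cited bound on a sum of variances, monotonicity of the width, and the Cauchy–Schwarz inequality. The monotonicity step treats the region as fixed, although the algorithm recomputes it each round and a discarded point can return.

**Our contribution.** We replace the probabilistic part of this argument by one inequality at one point, for the global model alone. That inequality shows that a single point was available in every round and was always at least as wide as the final interval. Every query was therefore at least that wide, and the determinant of the Gram matrix finishes the proof. The argument covers moving regions directly, and for a fixed region it uses no probability. Beyond the GP posterior formulas, its only tools are the Gaussian tail bound, the Schur complement and Bernoulli's inequality.

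## 2 Related Work

**Information-gain bounds.** Controlling confidence widths through the growth of a determinant is standard in linear bandits (Dani et al., 2008). Srinivas et al. (2010, Lemmas 5.3 and 5.4) gave the GP version and the constant $C_1$. Our last step is their calculation in multiplicative form, and we claim no novelty for it. Their Lemma 5.5 also observes that a point determined by the past needs no union bound over the domain.

**Sampling the widest interval.** Gotovos et al. (2013) intersect confidence intervals over time and exploit the resulting monotonicity. Sui et al. (2015) argue similarly while their safe set is unchanged. Cai et al. (2021) sample by variance within nested sets of potential maximizers. Short recent versions of the variance argument appear in Gans (2026, Theorem 3) and Qing et al. (2026, Lemma C.5). These analyses compare the queries against a fixed or shrinking candidate set, which BALLET does not have.

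**Regions that are not nested.** The closest precedent for our argument is Lemma 2 of Contal et al. (2013). Under a uniform confidence event, they place the next upper-bound maximizer in an enlarged version of the current region, by comparing it with the current lower-bound maximizer. We compare instead with the best lower bound of the entire run. This treats all rounds at once, without enlarging the region and without the uniform event. Zhang et al. (2023b) give a constrained analogue of the BALLET bound, again preceded by a lemma that places the optimum in the region.

## 3 Bayesian Optimization with Adaptive Level-Set Estimation

Let $D$ be the finite discretization of the search space. As in the original analysis, all queries and thresholds refer to $D$. The objective $f$ is drawn from a GP with known mean and kernel $k_g$. In round $t$ the algorithm queries $x_t\in D$ and observes $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We write $\mathcal H_{t-1}$ for the data available before this query, including any initial observations. Ties are broken by a fixed order.

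### 3.1 The BALLET framework

**Confidence bounds.** Index the global model by $g$ and the ROI model by $r$. Before query $t$, model $h\in\{g,r\}$ has posterior mean $\mu_{h,t-1}$ and standard deviation $\sigma_{h,t-1}$, computed with its kernel $k_h$. Its bounds are

$$U_{h,t}=\mu_{h,t-1}+\beta_t^{1/2}\sigma_{h,t-1},\qquad L_{h,t}=\mu_{h,t-1}-\beta_t^{1/2}\sigma_{h,t-1},\qquad \beta_t=2\log\frac{2n_t\pi_t}{\delta}.$$

Here $\delta\in(0,1)$, the $\pi_t$ are positive with $\sum_{t\ge1}\pi_t^{-1}=1$, and $n_t\ge1$ is any number determined by $\mathcal H_{t-1}$. Zhang et al. take $n_t$ to be the size of the region, which they write without a time index.

**Filtering.** The threshold and the region in round $t$ are

$$\ell_t=\max_{x\in D}L_{g,t}(x),\qquad R_t=\{x\in D: U_{g,t}(x)\ge \ell_t\}.\tag{1}$$

The global model is conditioned on all the data, and the ROI model on the data located in $R_t$.

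### 3.2 Acquisition function

Intersecting the intervals of both models over all rounds so far gives

$$\widehat U_t=\min_{i\le t,\;h}U_{h,i},\qquad \widehat L_t=\max_{i\le t,\;h}L_{h,i},\qquad w_t=\widehat U_t-\widehat L_t.$$

In particular, $w_t(x)$ is nonincreasing in $t$. The algorithm queries

$$x_t\in\arg\max_{x\in R_t}w_t(x).\tag{2}$$

We wish to bound the length $W_T$ of the interval for the optimal value,

$$\widehat{\mathrm{CI}}_{T,\max}(R_T)=\Big[\max_{x\in R_T}\widehat L_T(x),\ \max_{x\in R_T}\widehat U_T(x)\Big].$$

An empty interval has length zero.

### 3.3 Theoretical analysis

We use the usual conventions behind the constant $C_1$: the kernels are fixed, $k_h(x,x)\le1$, and a design may repeat points. The maximum information gain is then

$$\gamma_{h,T}=\max_{u_1,\dots,u_T\in D}\tfrac12\log\det\big(I+\sigma^{-2}[k_h(u_i,u_j)]_{i,j\le T}\big),\qquad \widehat\gamma_T=\min(\gamma_{g,T},\gamma_{r,T}).$$

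We assume that at least one of the following holds.

- **(A) Shared prior.** The kernels $k_r$ and $k_g$ agree on $\bigcup_t R_t$. The ROI model may discard any data.
- **(B) Retained queries.** The kernel $k_r$ is arbitrary, and in each round $t$ the ROI model retains the observations at $x_1,\dots,x_{t-1}$.

**Remark 1.** Case (A) is the formal hypothesis of Zhang et al. (2023a, Remark 2). Case (B) is what their proof needs when it applies the variance bound of Srinivas et al. to a different ROI kernel. It holds automatically for a fixed region.

Fix $T$. Let $a_t$ be a point attaining the threshold $\ell_t$. Let $s\le T$ be a round with the highest threshold, and put $a=a_s$. The following lemma is the only probabilistic step.

**Lemma 1.** *With probability at least $1-\delta$, we have $a\in R_T$.*

It leads directly to the main result.

**Proposition 1.** *Let $C_1=8/\log(1+\sigma^{-2})$ and $\bar\beta_T=\max_{t\le T}\beta_t$. With probability at least $1-\delta$,*

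$$W_T^2\le\frac{C_1\bar\beta_T\widehat\gamma_T}{T}.\tag{3}$$

*In particular, if $\beta_t$ is nondecreasing, $\epsilon>0$ and $T\ge C_1\beta_T\widehat\gamma_T/\epsilon^2$, then*

$$\mathbb P\Big[\big|\widehat{\mathrm{CI}}_{T,\max}(R_T)\big|\le\epsilon\Big]\ge1-\delta.$$

The second assertion is Proposition 1 of Zhang et al. (2023a), with $1-\delta$ in place of $1-2\delta$. It keeps both of their improvements over GP-UCB: the region size in $\beta_T$ and the smaller of the two information gains.

**Remark 2.** With a single region size and their choice $\pi_t=\pi^2t^2/6$, the sequence $\beta_t$ is increasing. The original proof also relies on this monotonicity, through the lemma it cites. Appendix B shows that the statement becomes false if we drop the alternative (A)/(B), or if we replace $\bar\beta_T$ by $\beta_T$ for a non-monotone sequence.

### 3.4 Other choices of region

The same proof covers two variations of the filter.

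**Corollary 1.**

1. *If (1) is replaced by any nonempty sets $R_1\supseteq R_2\supseteq\cdots$, for instance by a fixed region, then (3) holds for every sequence of observations.*
2. *Proposition 1 holds if each $R_t$ is any superset of the set in (1) that is determined by $\mathcal H_{t-1}$. For instance, the filter may use the larger parameter $2\log(2|D|\pi_t/\delta)$ while the intervals use $n_t=|R_t|$.*

## 4 Conclusion

The width bound for BALLET rests on one fact: the final upper-bound maximizer was a candidate in every round. For nested regions this is automatic. For moving regions it follows, whenever the final interval has positive length, from the survival of the point that set the highest threshold. Neither the location of the optimum nor the validity of the ROI model's intervals plays a role.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $x$ be any point determined by $\mathcal H_{t-1}$. Given $\mathcal H_{t-1}$, the value $f(x)$ is Gaussian with mean $\mu_{g,t-1}(x)$ and variance $\sigma^2_{g,t-1}(x)$. So each of the events $f(x)<L_{g,t}(x)$ and $f(x)>U_{g,t}(x)$ has probability at most $e^{-\beta_t/2}\le\delta/(2\pi_t)$.

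Apply the first bound to $a_t$ in each round $t\le T$. Apply the second in round $T$ to $a$, which is determined by $\mathcal H_{T-1}$. Outside an event of probability at most $\delta/2+\delta/(2\pi_T)\le\delta$,

$$U_{g,T}(a)\ge f(a)\ge \ell_s\ge\ell_T.$$

Hence $a\in R_T$. ∎

### A.2 Proof of Proposition 1

By Lemma 1, it suffices to prove (3) on a run with $a\in R_T$ and $W_T>0$. Let $z$ maximize $\widehat U_T$ over $R_T$. For every $t\le T$,

$$U_{g,t}(z)\ge\widehat U_T(z)>\widehat L_T(a)\ge\ell_s\ge\ell_t,\qquad\text{so } z\in R_t.\tag{4}$$

Fix $h\in\{g,r\}$. Let $K_t=[k_h(x_i,x_j)]_{i,j\le t}$ and $c_t=[k_h(x_i,x_t)]_{i<t}$. The variance at $x_t$ under $k_h$, given the earlier queries, is

$$v_t=k_h(x_t,x_t)-c_t^\top(K_{t-1}+\sigma^2I)^{-1}c_t\in[0,1].$$

One of the two models has variance at most $v_t$ at $x_t$, because additional data cannot increase a GP variance. If $h=g$ or (B) holds, this is model $h$. Otherwise (A) holds, and it is the global model. Since $z\in R_t$, the query rule (2) gives

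$$W_T\le w_T(z)\le w_t(z)\le w_t(x_t)\le2\sqrt{\bar\beta_T v_t}.\tag{5}$$

By the Schur complement formula, query $t$ multiplies $\det(I+\sigma^{-2}K_{t-1})$ by $1+\sigma^{-2}v_t$. By Bernoulli's inequality, this factor is at least $(1+\sigma^{-2})^{v_t}$. With (5),

$$e^{2\gamma_{h,T}}\ge\det(I+\sigma^{-2}K_T)=\prod_{t=1}^T(1+\sigma^{-2}v_t)\ge(1+\sigma^{-2})^{TW_T^2/(4\bar\beta_T)}.\tag{6}$$

Taking logarithms gives $TW_T^2\le C_1\bar\beta_T\gamma_{h,T}$ for both values of $h$, which is (3). The second assertion follows because $\bar\beta_T=\beta_T$ when $\beta_t$ is nondecreasing. ∎

### A.3 Proof of Corollary 1

For nested regions, $z\in R_T\subseteq R_t$. Lemma 1 and (4) are then unnecessary, and (5) and (6) are deterministic.

For the second part, the definition of the regions is used only to conclude that $a\in R_T$ and $z\in R_t$. Both conclusions remain true for supersets. A larger filtering parameter raises the upper bounds and lowers the threshold, so it produces a superset. ∎

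## Appendix B. Discussions

The two examples below justify Remark 2 and are not part of the proof. In both, $\delta$ is fixed, $\pi_t=\pi^2t^2/6$, there are no initial data, and $b_t=\beta_t^{1/2}$.

### B.1 A different kernel with discarded queries

Take $D=\{0,1,\dots,N\}$, $n_t=N+1$, $\sigma=1$ and $T=10^4$. In both models, $f(0)$ has mean $0.9b_1$ and variance zero. The other values are independent standard Gaussians under the true prior. Under the ROI prior they all equal a single standard Gaussian, so $\gamma_{r,T}=\frac12\log(1+T)$.

Let $N\to\infty$, so that $b_1\to\infty$ and $b_T/b_1\to1$. A point $i\ge1$ queried once, with outcome $y\sim\mathcal N(0,2)$, has global upper bound $y/2+b_t/\sqrt2$. With probability tending to one, all such bounds up to round $T$ are below $0.9b_1$.

On this event the threshold is always $0.9b_1$. Each query is a new point and leaves the region immediately, so the ROI model never has data. Hence $W_T=b_1-0.9b_1$, and $W_T^2=0.01b_1^2$. The right side of (3) is at most $4b_T^2\log_2(1+T)/T<0.006b_T^2$. Thus, without (A) or (B), the bound can fail with probability tending to one.

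### B.2 A non-monotone confidence parameter

Take $D=\{u,z\}\cup V$ with $|V|=N$, $\sigma=1/3$ and $T=3$. The models share a prior with unit variances. The value $f(z)$ has mean zero and is independent of the rest. All points of $V$ share one value. That value and $f(u)$ have mean $-1.5b_1$ and correlation $1/N$. Filter with the parameter $2\log(2|D|\pi_t/\delta)$, set $n_t=|R_t|$, and break ties in the order $u,V,z$.

As $N\to\infty$, the filter's threshold in each of the three rounds is $-(1+o(1))b_1$, with probability tending to one. Its upper bound at $u$ or on $V$ is $(-0.5+o(1))b_1$ before that value is queried. Afterwards it is $(-1.5+1/\sqrt{10}+o(1))b_1$, which is below the threshold. The run is therefore as follows, with probability tending to one.

1. We have $R_1=D$ and all widths equal $2b_1$, so $u$ is queried.
2. We have $R_2=V\cup\{z\}$. The difference $b_2-b_1$ is positive and of order $(\log N)^{-1/2}$, which dominates the effect of the correlation $1/N$. The intersected intervals on $R_2$ are therefore unchanged, and a point of $V$ is queried.
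3. We have $R_3=\{z\}$. Thus $b_3<b_1$ and $W_3^2=4\beta_3$.

Every design of size three contains a correlated pair, so Hadamard's inequality is strict and $2\widehat\gamma_3<3\log(1+\sigma^{-2})$. Hence $C_1\beta_3\widehat\gamma_3/3<4\beta_3=W_3^2$. So $\bar\beta_T$ cannot in general be replaced by $\beta_T$ in (3).

### B.3 Limitations

Like the original proposition, ours concerns the length of the interval. Whether the interval contains the optimal value is a separate question, which we neither use nor address. Also as in the original analysis, the domain is finite and the effect of refitting the kernels during the run is not modeled.
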